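\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\SD}{\mathbb{S}^{D-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nuD}{\upsilon_D}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Limits of Arithmetic Spherical Latent Layers:\\ An Unavoidable Logarithm and Sharp Sampling Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical Cauchy autoencoder of Sablica and Hornik draws exact posterior samples by arithmetic on Gaussian noise, and in even dimensions its Kullback-Leibler (KL) penalty needs a single logarithm. We determine how far this economy extends. The logarithm cannot be removed by changing the posterior: if the sampler and the KL of any spherical family are both algebraic, the KL is bounded. Nor does the sampler carry over to the two standard alternatives. We count the real numbers that must be precomputed from the concentration, by any means, before a fixed algebraic program can return an exact draw. Spherical Cauchy needs one. Von Mises-Fisher needs exactly two in every dimension, and they can be elementary functions of the concentration if and only if the ambient dimension is odd. For Power Spherical no finite number suffices, because a fixed program reaches only finitely many exponents, all rational. The lower bounds allow any fixed amount of noise, branching, and arbitrary real constants. The matching von Mises-Fisher sampler takes a number of operations linear in the dimension and has unbiased pathwise gradients.
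\end{abstract}

\section{Introduction}

The latent layer of a variational autoencoder has two jobs. It turns parameter-free noise into a posterior draw, and it reports the KL divergence from that posterior to the prior. On the sphere, the formulas available for these two jobs have largely decided which families are used. The von Mises-Fisher (vMF) law came first \citep{davidson}, and Power Spherical was proposed to simplify its computations \citep{decao}.

\citet{sh} obtained a simpler layer from the spherical Cauchy family of \citet{km}. Let $U$ be a normalized Gaussian vector in $\R^D$, let $\nuD$ be its law, and let $\|a\|=\rho<1$. Their draw and, for even $D$, their KL to $\nuD$ are
\begin{equation}\label{eq:sc}
M_a(U)=a+(1-\rho^2)\frac{U+a}{\|U+a\|^2},
\qquad
K_D(\rho)=-(D-1)\log(1-\rho^2)+\text{polynomial in }\rho^2 .
\end{equation}
The whole layer evaluates one transcendental function, and never applies it to the noise. Their comparison, however, is with existing implementations of the other families. It leaves two questions open. Could some posterior dispense with the last logarithm? Could a better program give vMF or Power Spherical a sampler of the same kind?

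The first answer is no. For every algebraic sampler, a finite KL grows at most logarithmically along algebraic curves in the parameter space. An unbounded algebraic function grows like a power along some such curve. A family that can carry arbitrarily much information must therefore pay for a transcendental evaluation somewhere, and \eqref{eq:sc} pays the minimum.

The second question needs more care. A transcendental density or quantile function is no obstruction, since auxiliary noise is integrated out. Half the sum of two squared Gaussians, for example, is exponential. The parameter can also be changed, and constants that depend on it can be prepared in advance. We allow all of this, and let $\sigma$ be the least number of real scalars that a fixed algebraic program must receive in order to sample a family exactly at every concentration. For every $D\ge2$ we prove
\begin{equation}\label{eq:main}
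\sigma(\text{spherical Cauchy})=1,\qquad
\sigma(\text{vMF})=2,\qquad
\sigma(\text{Power Spherical})=\infty .
\end{equation}
The obstruction for vMF lies in the complex zeros of its normalizer, and it extends to other exponential families on the sphere. The obstruction for Power Spherical is its zero at the antipode, the feature that \citet{sh} criticize on modeling grounds.

Our tools come from real algebraic geometry and the theory of linear differential equations. The contributions are the lower bounds and an arithmetic construction showing that the vMF bound is attained. Proofs are collected in the Appendix.

\section{Related work}

The standard vMF sampler uses rejection \citep{ulrich,wood}, and \citet{power} bounds its acceptance probability from below uniformly in dimension and concentration. Gradients are obtained through a correction term \citep{naesseth} or by implicit differentiation \citep{figurnov}. The sampler needs no Bessel function, but its running time is unbounded.

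Exact generators of bounded length are the one-liners of \citet{devroye96}. The acceptance-complement method of \citet{kp}, revisited by \citet{devroye26}, is a general way to remove a rejection loop. \citet{greavesa,greavesb} recently found extended one-liners for Gamma and related families. These are existence results, and they permit exponentials and logarithms of the noise. We know of no earlier lower bound for the families in \eqref{eq:main}. The closest results in spirit concern coins: \citet{mp} show that finite automata can only simulate rational functions of an unknown bias.

Our construction shares a device with \citet{greavesa}, who inverts a random mixture of uniform laws whose weights match the derivative of the target density. Behind it is Khinchine's representation of unimodal laws. The additional requirement here is that the target density may not be evaluated, since it contains an exponential.

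Integrals over semialgebraic sets are known to satisfy linear differential equations \citep{bernstein,oaku}. We prove the version we need by the counting argument of \citet{lipshitz}. The tension between linear equations for a function and for its reciprocal is the subject of \citet{hs}, although our case can be handled directly. For Power Spherical we rely on the integrability theorems of \citet{clr} and \citet{cm}. Table~\ref{tab:families} summarizes the outcome.

\begin{table}[htbp]
\centering\small
\caption{Exact algebraic sampling of three spherical posteriors, for every $D\ge2$.}
\label{tab:families}
\begin{tabular}{llll}
\toprule
Family & Scalars needed & Elementary scalars & Obstruction\\
\midrule
Spherical Cauchy & one & yes & none\\
vMF & two & if and only if $D$ is odd & Bessel normalizer\\
Power Spherical & no finite number & no & order of the antipodal zero\\
\bottomrule
\end{tabular}
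\end{table}

\section{Algebraic latent layers}

Throughout, $D\ge2$, $m=D-1$, and $G$ is a standard Gaussian vector in $\R^N$.

\subsection{Samplers and scalars}

A set is semialgebraic if it is a finite Boolean combination of real polynomial inequalities, and a map is semialgebraic if its graph is. An \emph{algebraic sampler with $k$ scalars} is a semialgebraic map
\[
T:\R^k\times\R^N\to\SD .
\]
It \emph{produces} a law $Q$ if $T(s,G)\sim Q$ for some $s\in\R^k$. For a family $(Q_\kappa)$ with a fixed modal direction $\mu$, the number $\sigma$ is the least $k$ for which one sampler produces every $Q_\kappa$. The noise dimension $N$ is arbitrary, and the choice $s=s(\kappa)$ need not be computable or even measurable. Other modal directions are reached by a reflection.

An \emph{arithmetic program} has bounded length and uses real constants, the four field operations, square roots, and comparisons. It defines a semialgebraic map, extended by a constant where it is undefined. Our lower bounds cover all algebraic samplers, which may also solve polynomial equations. Other common sources of noise are included. If $E$ and $E'$ are independent copies of $(G_1^2+G_2^2)/2$, then $E$ is exponential and $E/(E+E')$ is uniform. The map in \eqref{eq:sc} is an arithmetic program with the single scalar $\rho$, which gives the first equality in \eqref{eq:main}.

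\subsection{The logarithm in the KL}

\begin{theorem}\label{thm:log}
Let $T$ be an algebraic sampler, and let $K(s)$ be the KL divergence from the law of $T(s,G)$ to $\nuD$. There are a constant $C$ and a nonzero polynomial $\Delta$ such that
\begin{equation}\label{eq:log}
K(s)\le C\log(2+\|s\|)-\log|\Delta(s)|
\end{equation}
whenever $K(s)<\infty$ and $\Delta(s)\ne0$. If $K$ is finite and semialgebraic on a semialgebraic parameter set, then it is bounded on that set.
\end{theorem}

A sampler can only create a large KL by contracting volume. The contraction is an algebraic Jacobian, and the KL sees its logarithm. No symmetry is assumed, and the number of parameters is unrestricted. A family whose members approach a point mass has unbounded KL by lower semicontinuity, so it cannot have an entirely algebraic layer.

The polynomial in \eqref{eq:sc}, unlike the logarithm, can be removed if symmetry about the mode is given up. For $D=2q$, the automorphism $\varphi_a$ of the unit ball of $\mathbb C^q$ is arithmetic and sends $\nuD$ to the density $(1-\|a\|^2)^q|1-\langle x,a\rangle|^{-2q}$ \citep[Chapters 2 and 3]{rudin}. At $x=\varphi_a(U)$ this density equals $(1-\|a\|^2)^{-q}|1-\langle U,a\rangle|^{2q}$. Averaging its logarithm over the phase of $U$ gives the KL $-q\log(1-\|a\|^2)$.

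\section{Exact sampling theory}

\subsection{Exponential families need a second scalar}

For a nonconstant continuous semialgebraic function $\phi$ on $\SD$, set
\begin{equation}\label{eq:expfam}
Q_\kappa(dx)=\frac{e^{\kappa\phi(x)}}{Z(\kappa)}\,\nuD(dx),
\qquad Z(\kappa)=\int e^{\kappa\phi}\,d\nuD .
\end{equation}
The choices $\phi(x)=\mu^\top x$ and $\phi(x)=(\mu^\top x)^2$ give the vMF and Watson families.

\begin{theorem}\label{thm:one}
An algebraic sampler with one scalar produces at most countably many of the laws \eqref{eq:expfam}.
\end{theorem}

The density of $\phi(T(s,G))$ satisfies linear differential equations both in its argument and in $s$. The first equation forces an algebraic relation between $s$ and $\kappa$, so no change of parameter helps. The second then allows $1/Z$ only finitely many complex poles, whereas it has infinitely many.

The law $Q_\kappa$ uniquely minimizes the KL to $\nuD$ among laws with the same mean of $\phi$. Thus, when precision is measured by such a mean, no family with a sampler of the spherical Cauchy type attains the least KL over an interval of precisions. Restriction to a line also shows that the Bingham and Fisher-Bingham families have no sampler that is algebraic in their natural parameters.

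\subsection{Bessel functions and parity}

For vMF, write $A=Z'/Z$ for the mean cosine. Then
\begin{equation}\label{eq:riccati}
Z(\kappa)=\Gamma(D/2)\Big(\frac2\kappa\Big)^{D/2-1}I_{D/2-1}(\kappa),\qquad
A=\frac{I_{D/2}}{I_{D/2-1}},\qquad
A'=1-A^2-\frac{mA}{\kappa}.
\end{equation}
One might hope to avoid these functions by supplying many simpler scalars. Call a function \emph{Liouvillian} if it is obtained from rational functions by finitely many algebraic operations, exponentiations, and indefinite integrations. This class contains the elementary functions and the error function.

\begin{theorem}\label{thm:bessel}
Suppose that an algebraic sampler produces the vMF law for all $\kappa$ in an interval, from real-analytic scalars $s_1(\kappa),\dots,s_k(\kappa)$. Then $A$ is algebraic over the field generated by $\kappa$, the $s_i$, and their derivatives. If $D$ is even, the scalars cannot all be Liouvillian.
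\end{theorem}

Even dimensions are where the spherical Cauchy series terminates. In those same dimensions, no amount of elementary preprocessing gives vMF an algebraic sampler.

\subsection{A matching sampler with two scalars}\label{sec:sampler}

For $\kappa>0$, define $b\in(0,1)$ and $c>0$ by
\begin{equation}\label{eq:bc}
\kappa=\frac{mb}{1-b^2},\qquad
c=\frac{(1-b^2)^{m/2}e^{\kappa b}}{\mathrm B(1/2,m/2)\,Z(\kappa)} .
\end{equation}
Both are elementary when $D$ is odd, because the Bessel order is then a half-integer.

\begin{theorem}\label{thm:two}
An arithmetic program with $O(D)$ operations turns $(b,c)$ and Gaussian noise into an exact vMF draw $X_\kappa$. The implied constant is absolute. Almost surely $X_\kappa$ is continuous in $\kappa$. For each $\kappa>0$ it is almost surely differentiable at $\kappa$, and
\[
\frac{d}{d\kappa}\E\,\ell(X_\kappa)=\E\Big[\frac{d}{d\kappa}\ell(X_\kappa)\Big]
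\qquad\text{for every }\ell\in C^1(\SD).
\]
\end{theorem}

We use the M\"obius centering of the Ulrich-Wood method and write the cosine $t=\mu^\top X$ as
\begin{equation}\label{eq:coord}
t=(u+b)w,\qquad u=\frac{y}{\sqrt{1+y^2}},\qquad w=w(y)=\frac1{1+bu}.
\end{equation}
Under vMF, the coordinate $y\in\R$ has the unimodal density
\begin{equation}\label{eq:f}
f(y)=c\,(1+y^2)^{-D/2}R(w),\qquad R(w)=(we^{1-w})^m .
\end{equation}
An arithmetic program cannot evaluate $R$. It can, however, compute an unbiased estimate whose error is small for every value of the noise.

\begin{lemma}\label{lem:est}
An arithmetic program with $O(m)$ operations computes a random function $\widehat R\ge0$ on $(0,\infty)$ such that
\[
\E\widehat R(w)=R(w),\qquad
\big(4+m(w-1)^2\big)\,|\widehat R(w)-R(w)|\le\tfrac1{200}.
\]
It is smooth outside four points, and Lipschitz on compact sets with nonrandom constants.
\end{lemma}

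The sampler has four steps.
\begin{enumerate}
\item Draw $\widehat R$ and an independent uniform $V$. For $i=1,\dots,16$, put $v_i=(i-V)/16$, $\xi_i=v_i/(1-v_i)$, and $z_{\pm i}=\pm\xi_i/\sqrt D$. With $w_{\pm i}=w(z_{\pm i})$, set
\[
a_{\pm i}=\frac{c}{16\sqrt D}\,
\frac{(1+\xi_i)^2\,[\xi_i^2+m(w_{\pm i}-1)^2]}{(1+\xi_i^2/D)^{D/2+1}}\,\widehat R(w_{\pm i}),
\qquad S=\sum_j a_j .
\]
\item Repeat independently to obtain $z_j'$, $a_j'$, and $S'$.
\item Mix the $64$ uniform laws on the segments from $0$ to $z_j$ and from $0$ to $z'_j$, with weights
\begin{equation}\label{eq:weights}
\pi_j=\frac{1+S-S'}{2S}\,a_j,\qquad \pi_j'=\frac{1+S'-S}{2S'}\,a_j' .
\end{equation}
Invert the piecewise linear distribution function of this mixture at a fresh uniform variable to obtain $Y$.
\item Compute $t$ from $Y$ by \eqref{eq:coord}. Return $t\mu+\sqrt{1-t^2}\,\eta$, where $\eta$ is an independent uniform unit vector orthogonal to $\mu$.
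\end{enumerate}
Dividing the $a_j$ by $S$ alone would introduce bias. The factors in \eqref{eq:weights} cancel that bias while making the weights sum to one. Stratification guarantees $|S-S'|<1$, so they are nonnegative. Theorems~\ref{thm:one} and~\ref{thm:two} together give $\sigma(\text{vMF})=2$.

\subsection{Power Spherical and the antipodal zero}

The Power Spherical law with exponent $\lambda>0$ has density proportional to $(1+\mu^\top x)^\lambda$.

\begin{theorem}\label{thm:ps}
An algebraic sampler with any number of scalars produces Power Spherical laws for only finitely many exponents, all of them rational. Conversely, each rational exponent is produced by some algebraic sampler.
\end{theorem}

The exponent determines which negative moments of $1+\mu^\top X$ are finite. For an algebraic sampler, this threshold belongs to a finite set that depends only on the program. The argument applies equally to the shape parameter of a Gamma or Beta law. Thus the variable powers of the noise in \citet{greavesa} cannot be replaced by algebraic operations and precomputed constants.

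\section{Discussion}

The spherical Cauchy layer is optimal in two respects. Its sampler receives the fewest possible scalars, and in even dimensions the layer performs the fewest transcendental evaluations compatible with unbounded KL. Its advantage over the two alternatives is a property of the distributions themselves. The order of those alternatives is less expected, since Power Spherical was designed for tractability and is the harder one in this model.

The lower bounds concern exact sampling in real arithmetic. They do not cover approximation, unbounded loops, or programs that apply exponentials and logarithms to the noise, and they do not rank running times. Likewise, the constants in Theorem~\ref{thm:two} were chosen for ease of proof, and we have not benchmarked the sampler. We leave open how the size of a one-scalar program must grow as its error from vMF tends to zero.

\appendix
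\section{Proofs}

We use the standard properties of semialgebraic sets: quantifier elimination, cell decomposition, uniform bounds on finite fibers, semialgebraic choice, and Sard's theorem \citep{bcr}.

\subsection{Logarithmic growth of the KL}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $\Omega$ be the semialgebraic set of pairs $(s,g)$ such that $T(s,\cdot)$ is $C^1$ near $g$ with derivative of rank $m$. For fixed $s$, the remaining $g$ form the union of a null set and a set whose image has dimension below $m$. If $K(s)<\infty$, the output law is absolutely continuous, so $(s,G)\in\Omega$ almost surely.

At each point of $\Omega$ there is a set $I$ of $N-m$ coordinates for which $g\mapsto(T(s,g),g_I)$ is a local diffeomorphism into $\SD\times\R^{N-m}$. Partition $\Omega$ according to the first such $I$. On each part the fibers of this map are discrete and semialgebraic, hence of uniformly bounded size. Partition again by the lexicographic rank of $g$ in its fiber. This gives semialgebraic sets $\Omega_1,\dots,\Omega_M$ on which the corresponding maps $\Phi_j$ are injective for each $s$. Their absolute Jacobians $J_j(s,g)$, relative to the product of $\nuD$ and Lebesgue measure, are positive and semialgebraic.

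Let $p_j=\Pr((s,G)\in\Omega_j)$, and omit parts with $p_j=0$. Conditionally on this event, the density of $\Phi_j(G)$ relative to $\nuD\otimes\mathcal N(0,I_{N-m})$ at $\Phi_j(g)$ is at most $1/(p_jJ_j)$, because the Gaussian density of the other $m$ coordinates is below one. Convexity and data processing give
\begin{equation}\label{eq:jac}
K(s)\le\log M+\sum_j\E\big[\mathbf 1_{\Omega_j}\log^+(1/J_j)\big].
\end{equation}

Each $J_j$ satisfies a nontrivial polynomial equation $\sum_l P_l(s,g)J_j^l=0$. Since $J_j>0$, we may assume $P_0\not\equiv0$. If $J_j\le1$, the equation gives $|P_0|\le J_j\sum_l|P_l|$. Therefore, wherever $P_0\ne0$,
\[
\mathbf 1_{\Omega_j}\log^+(1/J_j)\le\log\sum_l|P_l|-\log|P_0| .
\]
The first term on the right has expectation at most $C\log(2+\|s\|)$. For the second, let $\Delta_j(s)$ be the lexicographically leading coefficient of $P_0$ as a polynomial in $g$. The bound $(2\pi)^{-1/2}$ on the Gaussian density gives $\E\log|G_1-\zeta|\ge-1$ for every $\zeta\in\mathbb C$. Factor $P_0$ in $g_1$, then factor its leading coefficient in $g_2$, and continue. When $\Delta_j(s)\ne0$, this yields
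\[
\E\log|P_0(s,G)|\ge\log|\Delta_j(s)|-\deg P_0 .
\]
Substitution in \eqref{eq:jac} proves \eqref{eq:log} with $\Delta=\prod_j\Delta_j$.

Suppose now that $K$ is finite, semialgebraic, and unbounded on a semialgebraic set. Semialgebraic choice gives a semialgebraic curve $\gamma$ in that set with $K(\gamma(r))\ge r$ for $r\ge1$. Apply \eqref{eq:log} to the one-scalar sampler $T(\gamma(r),g)$. A nonzero polynomial in $r$ is bounded away from zero for large $r$, so $r\le K(\gamma(r))=O(\log r)$, a contradiction.
\end{proof}

\subsection{Differential equations for Gaussian probabilities}

\begin{lemma}\label{lem:ode}
Let $\Omega\subset\R^d\times\R^N$ be semialgebraic and let $F(x)=\Pr((x,G)\in\Omega)$. There is a nonzero polynomial $\Delta$ such that $F$ is real analytic on $\{\Delta\ne0\}$. On this set, all partial derivatives of $F$ are linear combinations of finitely many of them, with coefficients in $\R[x,1/\Delta]$.
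\end{lemma}

\begin{proof}
Let $P$ be the product of the squares of the nonzero polynomials that define $\Omega$. Then $\Theta=\Omega\cap\{P\ne0\}$ is a union of connected components of $\{P\ne0\}$. Set $u_\lambda=\mathbf 1_\Theta P^\lambda e^{-\|g\|^2/2}$.

Fix $i\le d$, and consider the operators $x^\alpha\partial_{x_i}^j\partial_g^\beta$ with $|\alpha|+j+|\beta|\le n$. Their number grows like $n^{d+N+1}$. Each sends $P^\lambda e^{-\|g\|^2/2}$ to $QP^{\lambda-n}e^{-\|g\|^2/2}$, where $Q\in\R[\lambda][x,g]$ has degree at most $n(1+\deg P)$ in $(x,g)$. These polynomials span a space of dimension $O(n^{d+N})$ over $\R(\lambda)$. For large $n$, a nontrivial combination $L(\lambda)$ of the operators therefore annihilates $u_\lambda$ on $\{P\ne0\}$. We may take its coefficients to be polynomials in $\lambda$ without a common factor, so that $L(0)\ne0$.

For $\operatorname{Re}\lambda>n$, the function $u_\lambda$ is $C^n$, and $L(\lambda)u_\lambda=0$ everywhere. As an identity of distributions, this extends analytically to $\operatorname{Re}\lambda>0$. Letting $\lambda\downarrow0$ gives $L(0)u_0=0$.

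Write $L(0)=\sum_\beta L_\beta(x,\partial_{x_i})\partial_g^\beta$, and choose $\beta$ of least total degree with $L_\beta\ne0$. Test the identity against $\chi(x)g^\beta$, with $\chi$ smooth and compactly supported. Gaussian decay permits this. Every other term vanishes, and we obtain $L_\beta F=0$ as a distribution. Call this operator $L_i$, its order $r_i$, and its leading coefficient $l_i(x)$.

Let $\Delta$ be the product of all $l_i$ and of one nonzero coefficient of $P$ as a polynomial in $g$. If $\Delta(x)\ne0$, then $P(x,G)\ne0$ almost surely, so $F$ is continuous at $x$ by dominated convergence. For $r>\max_i r_i$, the function $F$ also solves
\[
\sum_i\partial_{x_i}^{2r-r_i}\big(l_i^{-1}L_iF\big)=0
\]
on $\{\Delta\ne0\}$. This equation has analytic coefficients and the elliptic principal part $\sum_i\partial_{x_i}^{2r}$, so $F$ is analytic there. Finally, the equations $L_iF=0$ and induction on the total order reduce every derivative of $F$ to those $\partial^\alpha F$ with $\alpha_i<r_i$ for all $i$.
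\end{proof}

\subsection{Lower bounds for exponential families}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The distribution function of $\phi$ under $\nuD$ is strictly increasing on $[\min\phi,\max\phi]$. By Lemma~\ref{lem:ode} it is analytic outside a finite set. It therefore has a positive analytic derivative $h$ on some open interval $J$.

Suppose that $T(s(\kappa),G)\sim Q_\kappa$ for all $\kappa$ in an uncountable set $\mathcal E$. The laws are distinct, so $s$ is injective. Apply Lemma~\ref{lem:ode} to $F(s,y)=\Pr(\phi(T(s,G))\le y)$, and put $p=\partial_yF$. For $\kappa\in\mathcal E$ and $y\in J$ with $\Delta(s(\kappa),y)\ne0$,
\begin{equation}\label{eq:density}
p(s(\kappa),y)=\frac{e^{\kappa y}h(y)}{Z(\kappa)} .
\end{equation}
Only finitely many $s$ have $\Delta(s,\cdot)\equiv0$. After passing to an uncountable subset of $\mathcal E$, we can thus fix a rational $y_0\in J$ with $\Delta(s(\kappa),y_0)\ne0$ for all $\kappa\in\mathcal E$.

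We first relate $s$ to $\kappa$. By the lemma, some nonzero operator $L_s=\sum_j l_j(s,y)\partial_y^j$ with polynomial coefficients annihilates $p$. Define
\[
\Sigma=\{(s,\kappa)\in\R^2:\ e^{-\kappa y}L_s(e^{\kappa y}h)=0\text{ on }J\}.
\]
The expression in this definition is a finite linear combination of the fixed functions $y^ih^{(j)}(y)$, with coefficients polynomial in $(s,\kappa)$. Hence $\Sigma$ is an algebraic set. It is not the whole plane, since the functions $e^{\kappa y}h$ are linearly independent and a nonzero $L_s$ annihilates only finitely many of them. By \eqref{eq:density} and analyticity in $y$, it contains $(s(\kappa),\kappa)$ for every $\kappa\in\mathcal E$.

Outside finitely many values of $\kappa$, a proper algebraic subset of the plane is a finite union of graphs $s=\gamma(\kappa)$ of analytic algebraic functions on open intervals. One of these graphs contains uncountably many of our points, and one such point, at $\kappa_0$ say, is a limit of the others. The identity theorem gives, near $\kappa_0$,
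\[
\Psi(\kappa):=\frac{e^{\kappa y_0}}{Z(\kappa)}=\frac{p(\gamma(\kappa),y_0)}{h(y_0)} .
\]
By the chain rule and Lemma~\ref{lem:ode}, the derivatives of $\Psi$ span a finite-dimensional space over $\R(\kappa,\gamma)$, which is a finite extension of $\R(\kappa)$. Thus $\Psi$ satisfies a nontrivial linear differential equation with polynomial coefficients.

The function $\Psi$ is meromorphic on $\mathbb C$, and each of its poles must be a zero of the leading coefficient. So $Z$ has finitely many zeros. Since $Z$ is entire of exponential type, Hadamard's theorem makes it a polynomial times an exponential. Then $\kappa^{-1}\log Z(\kappa)$ has the same limit at $+\infty$ and $-\infty$. But these limits are $\max\phi$ and $\min\phi$, which differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bessel}]
Let $\mathcal K$ be the field in the statement. We may assume that $s_1,\dots,s_k$ are algebraically independent over $\R$. Indeed, if a nonzero polynomial vanishes along $s$, decompose its zero set into cells. By analyticity, $s$ stays in one cell on some subinterval. On that cell one coordinate is a semialgebraic function of the others, and it can be absorbed into $T$. We repeat this until no relation remains.

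Define $F$, $\Delta$, and $p$ as in the preceding proof, now with $k$ scalars and $J=(-1,1)$. Choose $y_0\in J$ with $\Delta(\cdot,y_0)\not\equiv0$. By independence, $\Delta(s(\kappa),y_0)\ne0$ on a subinterval. Equation \eqref{eq:density}, the chain rule, and Lemma~\ref{lem:ode} show that $\Psi=e^{\kappa y_0}/Z$ satisfies
\[
\sum_{j=0}^r l_j\Psi^{(j)}=0,\qquad l_j\in\mathcal K,\quad l_r\ne0 .
\]
By \eqref{eq:riccati}, $\Psi^{(j)}=\Pi_j(\kappa,A)\Psi$, where $\Pi_0=1$ and
\[
\Pi_{j+1}=\partial_\kappa\Pi_j+\Big(1-A^2-\frac{mA}\kappa\Big)\partial_A\Pi_j+(y_0-A)\Pi_j .
\]
Inductively, $\Pi_j$ is a polynomial of degree $j$ in $A$ over $\R(\kappa)$, with leading coefficient $(-1)^jj!$. Hence $\sum_jl_j\Pi_j(\kappa,A)=0$ is a nontrivial polynomial equation for $A$ over $\mathcal K$.

If all scalars are Liouvillian, so are $A$, $Z=\exp\int A$, and $I_{D/2-1}$. By a classical theorem of Liouville, the Bessel equation of order $\nu$ has a nonzero Liouvillian solution only if $\nu-1/2$ is an integer. For all other orders its differential Galois group is $\mathrm{SL}_2(\mathbb C)$ \citep[Appendix]{kolchin}. Therefore $D$ is odd.
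\end{proof}

\subsection{The two-scalar sampler}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $n=1024m$, $x=mw$, and $e_n(x)=\sum_{j<n}x^j/j!$. Let $\Gamma_j$ denote a sum of $j$ standard exponentials, and let $B$ be the maximum of $n$ uniforms. Take $B$, $\Gamma_2$, and $\Gamma_{n+1}$ independent. The distribution function $P$ of $\Gamma_n$ satisfies
\[
P(x)=1-e^{-x}e_n(x)=\frac{x^n}{n!}\,\E e^{-xB}.
\]
We have $\E(1-z/\Gamma_2)_+=e^{-z}$ for $z\ge0$, and $B\Gamma_{n+1}$ has the law of $\Gamma_n$. Therefore
\[
P_1(x)=\frac{x^n}{n!}\Big(1-\frac{xB}{\Gamma_2}\Big)_+,\qquad
P_2(x)=\min\Big\{1,\frac{x}{\Gamma_{n+1}}\Big\}^n
\]
are both unbiased for $P(x)$. Let $\chi(x)$ equal one for $x\le n/8$, equal zero for $x\ge n/4$, and be linear in between. Set
\[
\widehat P=\chi P_1+(1-\chi)P_2,\qquad
\widehat R(w)=(ew)^m\,\frac{1-\widehat P(x)}{e_n(x)} .
\]
This is unbiased for $R(w)$. For $x\le n/4$ we have $x^n/n!\le(e/4)^n<1$, so $0\le\widehat P\le1$ everywhere. There are at most four kinks. The truncated factors in $P_1$ and $P_2$ have derivatives bounded by $1/x$ and $n/x$, which gives the Lipschitz claim.

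If $w\le128$, then $x\le n/8$, and both $\widehat P$ and $P$ lie in $[0,(e/8)^n]$. Also $(ew)^m\le e^x$. The weighted error is at most
\[
2^{14}m\,e^{n/8}(e/8)^n\le2^{14}m\,e^{-0.9n}<1/200 .
\]
If $w\ge128$, use $e_n(x)\ge x^{8m}/(8m)!\ge(w/8)^{8m}$ and $4+m(w-1)^2\le mw^{2m}$. The weighted error is then at most
\[
m\,(8^8e/w^5)^m\le m\,(e/2048)^m<1/200 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{The target density.} The vMF cosine has density $(1-t^2)^{m/2-1}e^{\kappa t}/[\mathrm B(1/2,m/2)Z]$. In the coordinates \eqref{eq:coord},
\[
\frac{dt}{du}=(1-b^2)w^2,\qquad 1-t^2=(1-b^2)(1-u^2)w^2,\qquad \kappa(t-b)=m(1-w).
\]
These identities give \eqref{eq:f}, and differentiation gives
\begin{equation}\label{eq:khin}
f^*(y):=-yf'(y)=c\,(1+y^2)^{-D/2-1}\big[Dy^2+m(w-1)^2\big]R(w)\ge0 .
\end{equation}

We need a bound on $c$, which amounts to an acceptance bound of the kind proved by \citet{power}. Since $A'$ is a variance, $1-A^2-mA/\kappa>0$, whereas $1-b^2-mb/\kappa=0$. Hence $(\log c)'=b-A>0$. As $\kappa\to\infty$, we have $\kappa(1-b)\to m/2$ and $\mathrm B(1/2,m/2)Z\sim2^{m/2-1}\Gamma(m/2)\kappa^{-m/2}e^\kappa$. Stirling's lower bound now gives
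\begin{equation}\label{eq:cbound}
c\le\lim_{\kappa\to\infty}c=\frac{2\,(m/(2e))^{m/2}}{\Gamma(m/2)}\le\sqrt{m/\pi}.
\end{equation}

\emph{Unbiasedness of one copy.} The point $v_i$ is uniform on the $i$th sixteenth of $(0,1)$, and $|dz/dv|=(1+\xi)^2/\sqrt D$. Thus $\E\sum_ja_jq(z_j)=\int qf^*$ for every measurable $q\ge0$. Let $q_z$ be the uniform density on the segment from $0$ to $z$. Integrating $f'$ from $y$ outward shows that
\begin{equation}\label{eq:unbiased}
\E\sum_ja_jq_{z_j}(y)=f(y)\quad(y\ne0),\qquad \E S=1 .
\end{equation}

\emph{The range of $S$.} First replace $\widehat R$ by $R$, and call the resulting sum $S_0(V)$. With $\delta=\sqrt m\,|w-1|$, its terms are
\[
\frac{c}{16\sqrt D}\big[\psi_1(\xi)R+\psi_0(\xi)\,\delta^2R\big],\qquad
\psi_l(\xi)=\frac{\xi^{2l}(1+\xi)^2}{(1+\xi^2/D)^{D/2+1}} .
\]
The derivatives of $\psi_0$ and $\psi_1$ have the signs of
\[
2D-(D+2)\xi-D\xi^2\qquad\text{and}\qquad 2D+4D\xi-D\xi^2-(D-2)\xi^3 ,
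\]
so both functions are unimodal on $(0,\infty)$ by Descartes' rule. Their denominator is at least $d(\xi)=1+\xi^2/2+\xi^4/8$. Moreover,
\begin{align*}
10\,d(\xi)-\xi^2(1+\xi)^2&=10+\xi^2(\xi/2-2)^2>0,\\
\tfrac52\,d(\xi)-(1+\xi)^2&=\tfrac5{16}(\xi^2-1)^2+\big(\tfrac78\xi^2-2\xi+\tfrac{19}{16}\big)>0 .
\end{align*}
Hence $\psi_1\le10$ and $\psi_0\le5/2$.

On each side of $w=1$, the function $R\le1$ is monotone and $\delta^2R$ is log-concave in $w$. For $w<1$ we have $R\le e^{-\delta^2/2}$, so $\delta^2R\le2/e$. For $w>1$,
\[
-\log R=\int_0^\delta\frac{r\,dr}{1+r/\sqrt m}\ge\delta-\log(1+\delta),
\]
so $\delta^2R\le4/e^2+27/e^3$. For either sign of $z$, both $\xi$ and $w$ are monotone in $v$. All four factors are therefore unimodal in $v$.

A product of two nonnegative unimodal functions bounded by $M_1$ and $M_2$ is an integral of indicators of intervals, taken over pairs of levels in $[0,M_1]\times[0,M_2]$. The number of points $v_i$ in a fixed interval varies by at most one with $V$. So the sum of such a product over the $v_i$ varies by at most $M_1M_2$. Adding both signs and using \eqref{eq:cbound},
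\[
\sup S_0-\inf S_0\le\frac1{16\sqrt\pi}\Big[20+\frac52\Big(\frac2e+\frac4{e^2}+\frac{27}{e^3}\Big)\Big]<\frac{26.56}{16\sqrt\pi}<\frac{15}{16}.
\]
Since $\psi_1+\psi_0\delta^2\le\frac52(4+\delta^2)$, Lemma~\ref{lem:est} gives $|S-S_0|\le5/(200\sqrt\pi)<0.015$. Thus $S$ lies in a nonrandom interval of length below $0.97$. This interval contains $\E S=1$, so $S,S'>0.03$ and $|S-S'|<0.97$.

\emph{Exactness.} The weights \eqref{eq:weights} are nonnegative and sum to one. Since $\E S'=1$, the conditional mean of $\pi_j$ given the first copy is $a_j/2$, and symmetrically for $\pi'_j$. By \eqref{eq:unbiased}, $Y$ has density $f$, so the output is vMF. There are $64$ knots, each costing $O(D)$ operations.

\emph{Gradients.} The knots do not depend on $\kappa$. On a compact range of $\kappa$, all values of $w$ lie in a fixed compact subset of $(0,\infty)$. The bounds above and Lemma~\ref{lem:est} make the weights Lipschitz in $\kappa$ with a nonrandom constant. The same holds, uniformly in $y$, for the distribution function $H_\kappa(y)$ of the mixture. All segments contain zero, so $H_\kappa$ is strictly increasing on its support, and $Y$ is continuous in $\kappa$.

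Fix $\kappa$. Almost surely no $w_j$ is a kink of its $\widehat R$, and $Y$ lies inside a linear piece of positive slope. Then $\partial_\kappa Y=-\partial_\kappa H_\kappa(Y)/H_\kappa'(Y)$. Outside the support, $H_\kappa$ takes an extreme value, so $\partial_\kappa H_\kappa=0$ there. Bounded convergence gives $\E\,\partial_\kappa H_\kappa=\partial_\kappa F_\kappa$, where $F_\kappa$ is the distribution function of $f$.

Condition on $\eta$ and write $\ell(X_\kappa)=\Lambda(\kappa,Y)$. The output is a smooth function of $\kappa$ and $\arctan y\in[-\pi/2,\pi/2]$. Hence $\partial_\kappa\Lambda$ is bounded and $|\partial_y\Lambda|\le C/(1+y^2)$. Integrating first against the conditional density $H'_\kappa$ of $Y$ gives the absolutely convergent identity
\[
\E[\partial_y\Lambda\;\partial_\kappa Y]=-\int\partial_y\Lambda\;\partial_\kappa F_\kappa\,dy=\int\Lambda\;\partial_\kappa f\,dy .
\]
Adding $\E\,\partial_\kappa\Lambda$ yields $\frac{d}{d\kappa}\int\Lambda f\,dy$, as required.
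\end{proof}

\subsection{Antipodal exponents}

We use two published results, stated here for a nonnegative semialgebraic function $W(x,g)$.
\begin{enumerate}
\item[(a)] As $x$ varies, the set $\{p>0:\int W(x,g)^p\,dg<\infty\}$ runs through finitely many intervals, whose endpoints are rational or infinite \citep{cm}.
\item[(b)] Where it is finite, $\int W(x,g)\,dg$ is a polynomial in globally subanalytic functions of $x$ and their logarithms \citep{clr}. In particular, if $x$ is one-dimensional, it grows at most polynomially as $x\to\infty$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:ps}]
Let $W(s,g)=1/(1+\mu^\top T(s,g))$, with $W=1$ where the denominator vanishes. For $r>0$ define
\[
p(s,r)=\sup\Big\{p\ge0:\int_{\|g\|<r}W(s,g)^p\,dg<\infty\Big\}.
\]
By (a), this takes values in a finite set $\mathcal P\subset\mathbb Q\cup\{\infty\}$. Put $p(s)=\min_rp(s,r)\in\mathcal P$.

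If $p>p(s)$, then $\E W(s,G)^p=\infty$, because the Gaussian density is bounded below on every ball. If $p$ is rational and $0<p<p(s)$, then $W^p$ is semialgebraic and integrable over every ball. By (b), its integral grows polynomially in the radius. Summing over unit shells against the Gaussian density gives $\E W(s,G)^p<\infty$. Hence $p(s)$ is the moment threshold of $W(s,G)$.

Under the Power Spherical law, $(1+\mu^\top X)/2$ is $\operatorname{Beta}(m/2+\lambda,m/2)$, so this threshold is $m/2+\lambda$. Every exponent produced by $T$ therefore satisfies $m/2+\lambda\in\mathcal P$.

For the converse, Algorithm~1 of \citet{greavesa} generates $\operatorname{Beta}(\alpha,1-\alpha)$, $0<\alpha<1$, from three uniforms. It uses arithmetic, constants, and the powers $1/\alpha$ and $1/(1-\alpha)$, so it is semialgebraic for fixed rational $\alpha$. Multiplying by an independent exponential gives $\operatorname{Gamma}(\alpha)$, and adding exponentials gives every positive rational shape. Two such Gamma variables yield the required Beta variable, and a uniform tangent direction completes the draw.
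\end{proof}

\end{document}
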